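\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\HH}{\mathcal H}
\newcommand{\NN}{\mathbb N}
\newcommand{\CC}{\mathbb C}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\scal}[2]{\left\langle{#1}\mid{#2}\right\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{\sffamily A SHORT CONVERGENCE PROOF FOR AN\\
OUTER APPROXIMATION METHOD WITH\\
LIPSCHITZ PSEUDO CONTRACTIONS}
\author{Claude}
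\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Brice\~no-Arias asserts the weak convergence of an inexact
outer approximation method for constrained composite fixed point
problems. We derive it from a version of Tseng's inequality in which
the intermediate point is arbitrary. This inequality applies directly
to the computed iterates, so no comparison with an error-free step is
needed, and one recursion gives the result. The proof is
self-contained. It is valid for operators with arbitrary domains, on
which the error-free step can be undefined.
\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 65K05; Secondary 47H05, 47H09, 47H10, 47J25.

\noindent{\bfseries Keywords:}
computational errors, firmly nonexpansive operator,
forward-backward-forward splitting, outer approximation,
pseudo contraction, weak convergence.
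}

\section{Introduction}

This note concerns a fixed point problem formulated by Brice\~no-Arias
in \cite{Bric11}.

\begin{problem}
\label{prob:1}
The data are a closed convex subset $S$ of a real Hilbert space $\HH$,
a number $\varepsilon\in\left]0,1\right[$, firmly nonexpansive operators
$T_n\colon\HH\to\HH$, and pseudo contractions
$R_n\colon\dom R_n\subset\HH\to\HH$, where $n\in\NN$. Each $\Id-R_n$ has
a Lipschitz constant $\beta_n\in\left]0,1-\varepsilon\right]$. One seeks
a point of
\begin{equation}
Z=\big\{x\in S~\big|~(\forall n\in\NN)\;\;
x\in\dom R_n\;\text{ and }\;T_nR_nx=x\big\}.
\end{equation}
\end{problem}

The method of \cite{Bric11} performs an inexact version of Tseng's
forward-backward-forward step \cite{Tsen00}, and then a relaxed
projection step onto a half-space containing $S$. Its weak convergence
is \cite[Theorem~2.2]{Bric11}. In the absence of errors, Tseng's step
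has a short analysis; see \cite{SolS99,Tsen00} and, for a recent
account, \cite{LTPV26}. The treatments of additive errors that we know
of follow a common plan: form the error-free step from the current
iterate, prove Tseng's inequality for it, and propagate the errors
through the operators to compare it with the computed step. In
\cite{Bric11,BriC11} this is followed by one recursion for boundedness,
a second one for the residuals, and the quasi-Fej\'er theory of
\cite{Comb01}. Svaiter \cite[Sections~3 and~6]{Svai14} turns the plan
into a general perturbation principle and applies it to the
unconstrained method with an everywhere defined forward operator. The
same comparison is used for nonsummable errors in
\cite[Section~4]{LeMT26}.

We show that the comparison can be dropped. If $TRz=z$, then Tseng's
inequality for the step $x\mapsto x-Rx+Rq$, usually stated for $q=TRx$,
holds for \emph{every} $q\in\dom R$ once the distance $\|x-z\|$ is
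increased by $\sqrt2\,\|q-TRx\|$. Section~\ref{sec:2} proves this and
deduces \cite[Theorem~2.2]{Bric11}, with its hypotheses unchanged, from
a single recursion. Section~\ref{sec:3} gives an instance of the theorem
in which the error-free step does not exist, and to which the
comparison argument therefore does not apply.

\begin{notation}
We write $\scal{\cdot}{\cdot}$ and $\|\cdot\|$ for the scalar product
and the norm of $\HH$, and $\weakly$ for weak convergence. An operator
$R$ is a pseudo contraction when, for all $x$ and $y$ in $\dom R$,
\begin{equation}
\label{e:pc}
\|Rx-Ry\|^2\leq\|x-y\|^2+\|(\Id-R)x-(\Id-R)y\|^2.
\end{equation}
Expanding the last square turns this into
\begin{equation}
\label{e:pc2}
\scal{x-y}{Rx-Ry}\leq\|x-y\|^2.
\end{equation}
By \eqref{e:pc}, a pseudo contraction $R$ is $\sqrt2$--Lipschitz
continuous whenever $\Id-R$ is nonexpansive, i.e., $1$--Lipschitz
continuous. An operator $T\colon\HH\to\HH$ is firmly nonexpansive when,
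for all $x$ and $y$ in $\HH$,
\begin{equation}
\label{e:fne}
\|Tx-Ty\|^2\leq\|x-y\|^2-\|(\Id-T)x-(\Id-T)y\|^2.
\end{equation}
By the parallelogram identity, this says that $2T-\Id$ is nonexpansive.
We take two textbook facts for granted \cite{Livre1}: the projector onto
a nonempty closed convex set is firmly nonexpansive, and every bounded
sequence in $\HH$ has a weakly convergent subsequence.
\end{notation}

\section{Algorithm and convergence}
\label{sec:2}

We first recall the method \cite[Algorithm~2.1]{Bric11}. The vectors
$a_n$, $b_n$, and $c_n$ are the errors made in the three operator
evaluations. Since $\varepsilon$ can be decreased, nothing is lost by
using the same value here as in Problem~\ref{prob:1}.

\begin{algorithm}
\label{algo:1}
In the setting of Problem~\ref{prob:1}, take projectors
$(Q_n)_{n\in\NN}$ onto closed affine half-spaces containing $S$,
parameters $(\lambda_n)_{n\in\NN}$ in $[\varepsilon,1]$, and sequences
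$(a_n)_{n\in\NN}$, $(b_n)_{n\in\NN}$, $(c_n)_{n\in\NN}$ in $\HH$ with
$\sum_{n\in\NN}(\|a_n\|+\|b_n\|+\|c_n\|)<+\infty$. Starting from
$x_0\in\dom R_0$, iterate
\begin{equation}
\label{e:iter}
(\forall n\in\NN)\quad
\left\lfloor
\begin{array}{l}
y_n=R_nx_n+a_n\\
q_n=T_ny_n+b_n\\
r_n=R_nq_n+c_n\\
z_n=x_n-y_n+r_n\\
x_{n+1}=x_n+\lambda_n(Q_nz_n-x_n),
\end{array}
\right.
\end{equation}
and stop as soon as $q_n\notin\dom R_n$ or $x_{n+1}\notin\dom R_{n+1}$.
\end{algorithm}

The proof rests on the next inequality, in which $q$ need not be related
to $x$.

\begin{lemma}
\label{l:1}
Let $T\colon\HH\to\HH$ be firmly nonexpansive, and let $R$ be a pseudo
contraction such that $\Id-R$ has a Lipschitz constant $\beta\in[0,1]$.
Let $x$, $q$, and $z$ be points of $\dom R$, with $TRz=z$. Then
\begin{equation}
\label{e:key}
\|x-Rx+Rq-z\|^2+(1-\beta^2)\|x-q\|^2
\leq\big(\|x-z\|+\sqrt2\,\|q-TRx\|\big)^2.
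\end{equation}
\end{lemma}

\begin{proof}
Write $w=x-Rx+Rq$, $u=Rx-Rz$, and $\delta=\|q-TRx\|$. The
nonexpansiveness of $2T-\Id$, applied to $Rx$ and $Rz$, gives
$\|2(TRx-z)-u\|\leq\|u\|$. Hence $\|2(q-z)-u\|\leq\|u\|+2\delta$.
Since $w-x=(Rq-Rz)-u$, we obtain from \eqref{e:pc2} that
\begin{align}
\label{e:angle}
\scal{q-z}{w-x}
&\leq\|q-z\|^2-\scal{q-z}{u}\nonumber\\
&=\tfrac14\big(\|2(q-z)-u\|^2-\|u\|^2\big)
\leq\delta\|u\|+\delta^2.
\end{align}
Moreover, $\|u\|\leq\sqrt2\,\|x-z\|$ and
$\|w-q\|=\|(\Id-R)x-(\Id-R)q\|\leq\beta\|x-q\|$. Expanding $\|w-z\|^2$
and $\|x-z\|^2$ about $q$, we therefore get
\begin{align}
\label{e:expand}
\|w-z\|^2-\|x-z\|^2
&=\|w-q\|^2-\|x-q\|^2+2\scal{q-z}{w-x}\nonumber\\
&\leq-(1-\beta^2)\|x-q\|^2+2\sqrt2\,\delta\|x-z\|+2\delta^2,
\end{align}
which is \eqref{e:key}.
\end{proof}

\begin{theorem}[{\cite[Theorem~2.2]{Bric11}}]
\label{t:1}
Assume that $Z\neq\varnothing$, that Algorithm~\ref{algo:1} never stops,
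and that, for every $x\in\HH$ and every subsequence
$(x_{k_n})_{n\in\NN}$,
\begin{equation}
\label{e:cond}
\begin{cases}
x_{k_n}\weakly x\\
x_n-T_nR_nx_n\to0\\
z_n-x_n\to0\\
z_n-Q_nz_n\to0
\end{cases}
\quad\Rightarrow\quad x\in Z.
\end{equation}
Then $(x_n)_{n\in\NN}$ has a weak limit, and this limit belongs to $Z$.
\end{theorem}

\begin{proof}
Fix $z\in Z$ and, for every $n\in\NN$, write $d_n=\|x_n-z\|$,
\begin{equation}
\eta_n=\sqrt2\,\|q_n-T_nR_nx_n\|+\|c_n-a_n\|,\quad\text{and}\quad
\rho_n=\varepsilon\|x_n-q_n\|^2+\|z_n-Q_nz_n\|^2.
\end{equation}
As $T_n$ is nonexpansive, $\|q_n-T_nR_nx_n\|\leq\|a_n\|+\|b_n\|$, so
$\sum_{n\in\NN}\eta_n<+\infty$.

The algorithm does not stop, so Lemma~\ref{l:1} applies to $T_n$, $R_n$,
$x_n$, $q_n$, and $z$. We have $1-\beta_n^2\geq\varepsilon$ and
$z_n=(x_n-R_nx_n+R_nq_n)+(c_n-a_n)$. Thus \eqref{e:key} and the triangle
inequality in the Hilbert space $\HH\oplus\HH$ give
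\begin{equation}
\label{e:step}
\big\|\big(z_n-z,\sqrt{\varepsilon}\,(x_n-q_n)\big)\big\|
\leq d_n+\eta_n.
\end{equation}
Since $Q_nz=z$, it follows from \eqref{e:fne} and \eqref{e:step} that
\begin{equation}
\label{e:proj}
\|Q_nz_n-z\|^2\leq\|z_n-z\|^2-\|z_n-Q_nz_n\|^2
\leq(d_n+\eta_n)^2-\rho_n.
\end{equation}
By convexity of $\|\cdot\|^2$ and because
$\varepsilon\leq\lambda_n\leq1$,
\begin{equation}
\label{e:rec}
d_{n+1}^2\leq(1-\lambda_n)d_n^2+\lambda_n\|Q_nz_n-z\|^2
\leq(d_n+\eta_n)^2-\varepsilon\rho_n.
\end{equation}

In particular $d_{n+1}\leq d_n+\eta_n$. The nonnegative sequence
$(d_n+\sum_{k\geq n}\eta_k)_{n\in\NN}$ is therefore nonincreasing, and
so $(d_n)_{n\in\NN}$ converges. Now \eqref{e:rec} forces $\rho_n\to0$,
that is, $x_n-q_n\to0$ and $z_n-Q_nz_n\to0$. As $R_n$ is
$\sqrt2$--Lipschitz continuous, we also have
\begin{equation}
\begin{aligned}
\|x_n-T_nR_nx_n\|&\leq\|x_n-q_n\|+\eta_n\to0,\\
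\|z_n-x_n\|&\leq\sqrt2\,\|x_n-q_n\|+\eta_n\to0.
\end{aligned}
\end{equation}
By \eqref{e:cond}, all weak sequential cluster points of the bounded
sequence $(x_n)_{n\in\NN}$ lie in $Z$. Let $x$ and $x'$ be two of them.
Since $z\in Z$ was arbitrary,
\begin{equation}
\label{e:opial}
2\scal{x_n}{x-x'}=\|x_n-x'\|^2-\|x_n-x\|^2+\|x\|^2-\|x'\|^2
\end{equation}
converges. Its limit equals both $2\scal{x}{x-x'}$ and
$2\scal{x'}{x-x'}$, whence $x=x'$. A bounded sequence with a single weak
sequential cluster point converges weakly to it, and the proof is
complete.
\end{proof}

\begin{remark}
For $q=TRx$, \eqref{e:key} is Tseng's inequality \cite{Tsen00}, in the
fixed point form given in \cite{Bric11}. The identity in
\eqref{e:expand} is the one used for the hybrid proximal extragradient
method of Solodov and Svaiter \cite{SolS99}; see
\cite[Lemma~2.9]{Svai14}. Passing from convergence of the distances
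directly to vanishing residuals is a standard quasi-Fej\'er argument,
used in this way in \cite[Theorems~3.1 and~4.3]{Svai14}, and
\eqref{e:opial} is the usual proof of Opial's lemma \cite{Opia67}. What
we add is \eqref{e:angle}, and with it \eqref{e:key} for arbitrary $q$.
There $Rq$ is eliminated \emph{before} $q$ is compared with $TRx$, so no
error has to be carried through the second evaluation of $R$.
\end{remark}

\begin{remark}
The operator $Q_n$ is used only through the first inequality in
\eqref{e:proj}. The half-space may thus depend on $z_n$, as it does in
the applications to monotone inclusions and equilibrium problems in
\cite[Sections~3 and~4]{Bric11}. The square summability of the
residuals, obtained along the way in \cite{Bric11}, is not needed above.
It also follows from \eqref{e:rec}, which upon summation gives
$\varepsilon\sum_{n\in\NN}\rho_n\leq
d_0^2+\sum_{n\in\NN}\eta_n(2d_n+\eta_n)<+\infty$.
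\end{remark}

\section{Pseudo contractions with restricted domains}
\label{sec:3}

The error-free step used in the proof of \cite[Theorem~2.2]{Bric11}
involves $R_nT_nR_nx_n$. This vector is defined when the range of $T_n$
is contained in $\dom R_n$, as it is in both applications in
\cite{Bric11}. The hypotheses of the theorem, however, place only the
perturbed point $q_n$ in $\dom R_n$. The next example shows that
$T_nR_nx_n$ can lie outside $\dom R_n$ for every $n$, and that $R_n$
need not have an admissible extension to this point. It is built on the
three-point configuration of \cite[Proposition~3]{RTBG20}.

\begin{example}
Take $\HH=\CC$ with $\scal{x}{y}=\operatorname{Re}(x\overline{y})$, let
$S=\{x\in\CC\mid\operatorname{Im}x\leq0\}$, and let every $Q_n$ be the
projector onto $S$. Put $\varepsilon=\beta_n=1/2$, $s_n=2^{-n}$,
$T_n=(1/2+\ii/4)\Id$, and $R_n=\Id-B_n$, where $B_n$ is defined on
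$\{0,s_n/2,s_n\}$ by
\begin{equation}
B_n0=B_ns_n=0\quad\text{and}\quad B_n(s_n/2)=-\ii s_n/4.
\end{equation}
Then $2T_n-\Id=(\ii/2)\Id$ is nonexpansive and $B_n$ is
$(1/2)$--Lipschitz continuous. Since $B_n$ maps real numbers to
imaginary ones, $R_n$ satisfies \eqref{e:pc2} with equality. This is
therefore an instance of Problem~\ref{prob:1}, and $Z=\{0\}$.

Choose $x_0=1$, $\lambda_n=1$, $a_n=c_n=0$, and $b_n=-\ii s_n/4$. By
induction, \eqref{e:iter} gives
\begin{equation}
x_n=y_n=s_n,\quad q_n=s_n/2,\quad\text{and}\quad
z_n=r_n=s_n/2+\ii s_n/4.
\end{equation}
The algorithm never stops and $x_n\to0$, so all the hypotheses of
Theorem~\ref{t:1} hold. Yet $p_n=T_nR_nx_n=s_n/2+\ii s_n/4$ is not in
$\dom R_n$.

Suppose that $R_n$ is extended to $p_n$ as a pseudo contraction, and put
$v=p_n-R_np_n$. Applying \eqref{e:pc2} to the pairs $(p_n,0)$ and
$(p_n,s_n)$ gives $\scal{p_n}{v}\geq0$ and $\scal{p_n-s_n}{v}\geq0$.
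Their sum shows that $\operatorname{Im}v\geq0$, and hence
\begin{equation}
|v-B_nq_n|=|v+\ii s_n/4|\geq s_n/4=|p_n-q_n|.
\end{equation}
Thus the extended operator $\Id-R_n$ has no Lipschitz constant smaller
than $1$.
\end{example}

The proof in Section~\ref{sec:2} evaluates $R_n$ only at $x_n$, $q_n$,
and points of $Z$, so it covers such instances as well.

\end{document}
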